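# LINEAR AND QUADRATIC CONVERGENCE IN THE APPROXIMATION OF RANK-ONE CONVEX ENVELOPES WITHOUT FINITE LAMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an iterative algorithm that approximates the rank-1 convex envelope $f^{rc}$ of a function $f:\mathbb R^{n\times m}\to\mathbb R$, bounded below, from its values on a grid of mesh size $d$. If $f^{rc}=f$ outside a bounded set, the output is an upper bound for $f^{rc}$ on a cube containing that set. Its maximum norm error is $O(d)$ for locally Lipschitz $f$, and $O(d^2)$ for locally semiconcave $f$, in particular for $f\in C^{1,1}_{loc}$. In contrast to the linear estimate of Bartels, we do not assume that finitely many laminations produce $f^{rc}$. Both orders are optimal for the number of function values used. For fixed $n,m$ and any $\delta>0$, the effort is $O(d^{-(nm+4+\delta)})$ operations with exact real numbers. For quadratic multi-well energies with equal moduli, the quadratic rate holds on bounded sets without any assumption on $f^{rc}$. The algorithm needs a bound on the regularity of $f$ as input and has not been implemented.

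**Mathematics Subject Classification.** 65K10, 49J45, 65D07, 74G65.

**Keywords and phrases.** Rank-1 convex envelope, laminates of infinite order, error estimate, B-splines, relaxation method.

## 1. Introduction

In the theory of Ball and James [1], microstructure in a crystal is described by minimizing sequences for the problem

$$(M)\qquad\text{Minimize}\quad I(y):=\int_\Omega f(\nabla y)\,dx\quad\text{over admissible deformations } y,$$

whose density $f:\mathbb R^{n\times m}\to\mathbb R$ is not quasiconvex. The macroscopic energy is the quasiconvex envelope of $f$, which is rarely known. Its standard upper bound is the rank-1 convex envelope $f^{rc}$, the least energy that can be approached by laminates [11, 19]. Kohn and Strang [17] showed that $f^{rc}$ is the limit of the functions $f^{(k)}$ obtained from $f$ by $k$ successive laminations.

Dolzmann [12] and Dolzmann and Walkington [13] turned this iteration into an algorithm on a grid of mesh size $d$, with an error estimate of order $d^{1/3}$. Bartels [4] used more directions and interpolated values. His scheme produces upper bounds for $f^{rc}$, and after $L$ sweeps of $O(d^{-(nm+n+m+1)})$ operations each, the error is $O(Ld)$. This estimate requires that $f$ is locally Lipschitz and that

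1. $f^{(L)}=f^{rc}$ for a finite $L$;
2. $f^{rc}=f$ outside a bounded set.

The first hypothesis enters because every sweep adds a new error. It is hard to check, and it already fails for the squared distance to a set of four matrices (Example 6.3).

Balzani et al. [3] developed this algorithm further for applications to damage models. The faster hierarchical method of Köhler et al. [16] gives in general only an upper bound. Oberman and Ruan [20] characterized $f^{rc}$ by an obstacle problem and proved convergence of wide stencil schemes by the Barles–Souganidis argument, which yields no rate. Gammer [15] recently obtained semidefinite descriptions of a dense class of rank-1 convex polynomials for $\min\{n,m\}\le2$. We know of no published error estimate for $f^{rc}$ that improves on the one in [4].

In this paper we remove the first hypothesis, raise the order to two for semiconcave densities, and lower the order of the computational effort. We also bound the additional error that arises without the second hypothesis, under growth conditions on $f$.

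The algorithm does not laminate. It imposes the Legendre–Hadamard condition on functions $g+\tau\log W$, where $g$ comes from a coarser approximation and $W$ is a spline with positive coefficients. This amounts to a system of homogeneous linear inequalities for the coefficients. We solve it approximately by a variant of Bregman's relaxation method [6, 8] for the Burg entropy. The associated distance controls each coefficient up to a factor that is polynomial in $1/d$, and the logarithm converts this into a maximum norm estimate that is independent of the number of steps.

Several other ingredients are borrowed as well. Mollified subsolutions serve as comparison functions in the work of Krylov [18]. That envelopes inherit one-sided regularity from the density is an idea of Ball, Kirchheim and Kristensen [2]. Bellman inequalities are imposed on a finite-dimensional space by de Farias and Van Roy [14], who obtain weighted $L^1$ estimates. Coordinatewise rescaling of homogeneous linear systems appears in the work of Chubanov [10].

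Section 2 contains the algorithm and the main results. Section 3 collects facts on rank-1 convex functions and splines. Theorems A and B are proved in Sections 4 and 5. In Section 6 we show that the orders are optimal and discuss examples.

## 2. Iterative algorithm and main results

Throughout, $f:\mathbb R^{n\times m}\to\mathbb R$ is continuous and bounded below, and $N:=nm$. We write $|\cdot|$ for the Frobenius norm and $|\cdot|_\infty$ for the maximum norm, and set

$$B_r:=\{F:|F|_\infty<r\},\qquad \mathcal N_{d,r}:=d\mathbb Z^{n\times m}\cap\overline B_r .$$

The multilinear nodal interpolant on $d\mathbb Z^{n\times m}$ is denoted by $\mathcal I_d$. A function on a convex set is rank-1 convex if it is convex on every rank-1 segment in that set. Let $f^{rc}_r$ be the largest rank-1 convex function on $\overline B_r$ below $f$, so that $f^{rc}\le f^{rc}_r\le f$ in $\overline B_r$.

We assume that numbers $r,M>0$ and $0<s\le2$ are given such that

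$$
\begin{aligned}
&|f|\le M\ \text{ in }\overline B_{3r},\text{ and for each }F\in\overline B_{2r}\text{ there is }P\in\mathbb R^{n\times m}\text{ with}\\
&f(F+G)\le f(F)+P:G+M(|G|/r)^s\qquad\text{for all }|G|\le r .
\end{aligned}
\tag{2.1}
$$

For suitable $M$, this holds with $s=1$ if $f$ is locally Lipschitz, and with $s=2$ if $f$ is locally semiconcave. The latter class contains all minima of finitely many $C^{1,1}_{loc}$ functions.

We describe the algorithm for $r=M=1$. In general it is applied to $f(r\,\cdot)/M$ with mesh size $d/r$, and the output is scaled back.

**The modified density.** With $\varrho(F):=\min_{G\in\overline B_1}|F-G|$, let

$$
\hat f:=\begin{cases}\min\{f+3\varrho^2,\ 1+\varrho^2\}&\text{where }\varrho\le1,\\ 1+\varrho^2&\text{elsewhere.}\end{cases}
\tag{2.2}
$$

This function equals $f$ in $\overline B_1$ and involves only values of $f$ in $\overline B_2$.

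**Parameters.** Fix an even integer $p\ge4$ and a small number $0<h_0\le1/2$, and set $\kappa:=\sqrt N(p+2)/2$. The algorithm runs through mesh sizes $\eta$ that are powers of $1/2$ with $d\le\eta\le1/\kappa$. Given $\eta$, let $h$ be the largest power of $1/2$ with $h\le\min\{h_0,\eta^{p/(p-3)}\}$, and put

$$
\varepsilon:=(\kappa\eta)^s,\qquad \ell:=(N+1)\log(1/h),\qquad \tau:=\varepsilon/\ell .
\tag{2.3}
$$

**Trial functions.** Let $\beta_{\eta,k}$ be the centered tensor product B-spline of order $k$ and mesh size $\eta$, see Section 3. To a function $v$ on $\eta\mathbb Z^{n\times m}$ we associate

$$
g:=\sum_{A\in\eta\mathbb Z^{n\times m}}v(A)\,\beta_{\eta,p+2}(\cdot-A).
\tag{2.4}
$$

Its restriction to $\overline B_3$ depends only on values of $v$ in $\overline B_4$, and only these are computed.

Let $\mathcal T_h$ be the set of closed cells of the lattice $h\mathbb Z^{n\times m}$ contained in $\overline B_3$. For $A\in h\mathbb Z^{n\times m}$ let $\varphi_A:=\beta_{h,p}(\cdot-A)$. For $Q\in\mathcal T_h$ let $\mathcal N(Q)$ consist of the $p^N$ nodes $A$ for which $\varphi_A$ does not vanish identically on $Q$, and let $\mathcal N:=\bigcup_Q\mathcal N(Q)$. For $c\in(0,\infty)^{\mathcal N}$ we define, in $\overline B_3$,

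$$
W_c:=\sum_{A\in\mathcal N}c_A\varphi_A,\qquad U_c:=g+\tau\log W_c .
$$

Finally, $\partial_\xi$ denotes the derivative in direction $\xi$, and

$$\mathcal R:=\{a\otimes b: a\in[-1,1]^n,\ b\in[-1,1]^m\}.$$

**Algorithm $(A_{d,r})$.**

(a) Let $\eta$ be the largest power of $1/2$ with $\kappa\eta\le1$, and set $v:=\hat f$ on $\eta\mathbb Z^{n\times m}$.

(b) Define $h,\varepsilon,\ell,\tau,g$ as above. Set $c_A:=1$ for all $A\in\mathcal N$ and $\mathcal M:=\mathcal T_h$.

(c) If $\mathcal M=\emptyset$, go to (g). Otherwise remove a cube $Q$ from $\mathcal M$.

(d) If there are $A,A'\in\mathcal N(Q)$ with $c_A>3c_{A'}$, choose one such pair, set $\lambda_A:=-1$ and $\lambda_{A'}:=2$, let all other entries of $\lambda\in\mathbb R^{\mathcal N}$ vanish, and go to (f).

(e) Using Lemma 4.3, either verify that

$$\partial_\xi^2U_c\ge-3\varepsilon\quad\text{in }Q\text{ for all }\xi\in\mathcal R\tag{2.5}$$

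and go to (c), or find $F\in Q$ and $\xi\in\mathcal R$ with

$$\partial_\xi^2U_c(F)\le-2\varepsilon.\tag{2.6}$$

In the second case put $t:=\partial_\xi\log W_c(F)$ and $y:=(\partial_\xi^2g(F)+\varepsilon)/\tau$, and set

$$\lambda_A:=\partial_\xi^2\varphi_A(F)-2t\,\partial_\xi\varphi_A(F)+(t^2+y)\varphi_A(F)\quad\text{for }A\in\mathcal N(Q),$$

and $\lambda_A:=0$ otherwise.

(f) With $\mu_A:=\lambda_Ac_A/\sum_{A'}|\lambda_{A'}|c_{A'}$ and $\omega:=-\sum_A\mu_A$, update

$$c_A:=\min\Big\{1,\ \frac{c_A}{1-\omega\mu_A/2}\Big\}\qquad\text{for }A\in\mathcal N(Q).$$

Add to $\mathcal M$ all $Q'\in\mathcal T_h$ with $\mathcal N(Q')\cap\mathcal N(Q)\ne\emptyset$, and go to (c).

(g) If $\eta=d$, stop with the output $f_{d,r}:=\mathcal I_d\min\{f,U_c+\varepsilon\}$ in $\overline B_1$. Otherwise define $v$ on $(\eta/2)\mathbb Z^{n\times m}$ by $v:=\min\{\hat f,U_c+\varepsilon\}$ in $B_3$ and $v:=\hat f$ elsewhere, replace $\eta$ by $\eta/2$, and go to (b).

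We count operations with exact real numbers. Arithmetic operations, comparisons, memory accesses, and evaluations of logarithms, powers and $f$ have unit cost.

**Theorem A.** *Let $\delta>0$ and choose an even $p\ge4$ with $3(nm+4)\le\delta(p-3)$. There are $h_0,C>0$, depending only on $n,m,p$, with the following property. Suppose that $f$ satisfies (2.1) and that $d=2^{-j}r\le r/\kappa$ for some $j\in\mathbb N$. Then Algorithm $(A_{d,r})$ evaluates $f$ only in $\mathcal N_{d,2r}$, stops after at most*

$$C\,(r/d)^{nm+4+\delta}$$

*operations, and returns a function $f_{d,r}$ with*

$$
f^{rc}\le f_{d,r}\le f^{rc}_r+23\,nm\,M(\kappa d/r)^s\qquad\text{in }\overline B_r .
\tag{2.7}
$$

*If $f^{rc}=f$ in $\mathbb R^{n\times m}\setminus B_r$, then $f^{rc}_r=f^{rc}$ in $\overline B_r$, and hence*

$$
\|f_{d,r}-f^{rc}\|_{L^\infty(B_r)}\le 23\,nm\,M(\kappa d/r)^s .
\tag{2.8}
$$

An affine function may be subtracted from $f$ before the computation and added back afterwards. We can thus take $M=3\sqrt N\,r|f|_{Lip(B_{3r})}$ for $s=1$ and $M=\frac92Nr^2|Df|_{Lip(B_{3r})}$ for $s=2$. If $f^{rc}=f$ outside $B_r$, then (2.8) gives, respectively,

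$$
\|f_{d,r}-f^{rc}\|_{L^\infty(B_r)}\le C\,d\,|f|_{Lip(B_{3r})},\qquad
\|f_{d,r}-f^{rc}\|_{L^\infty(B_r)}\le C\,d^2\,|Df|_{Lip(B_{3r})},
$$

with $C=C(n,m,p)$. The first estimate has the form of [4, Theorem A], with neither the hypothesis $f^{(L)}=f^{rc}$ nor the factor $L$. For $n,m\ge2$ and $\delta<1$, our exponent $nm+4+\delta$ is smaller than the exponent $nm+n+m+1$ given in [4] for a single sweep. Since the constant in (2.8) is explicit, the algorithm also yields a guaranteed lower bound for $f^{rc}$ in this situation.

Estimate (2.7) needs no assumption on $f^{rc}$. The next result bounds the remaining difference $f^{rc}_r-f^{rc}$ under conditions on $f$ alone.

**Theorem B.** *Let $r_0>0$. In each of the following cases there are $C,\gamma>0$, depending on $f$ and $r_0$, such that the stated estimate holds in $\overline B_{r_0}$ for all $r\ge r_0$.*

*(i) If $f-\mathcal Q$ is globally Lipschitz for a positive definite quadratic form $\mathcal Q$, then*

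$$f^{rc}_r-f^{rc}\le Ce^{-\gamma r}.$$

*(ii) If $c_f|F|^q-c_f'\le f(F)\le c_f'(1+|F|^q)$ for all $F$, with $q>1$ and $c_f,c_f'>0$, then*

$$f^{rc}_r-f^{rc}\le Cr^{-\gamma}.$$

**Corollary 2.1.** *Let $r_0,\delta>0$.*

*(i) Let $f(F)=\min_{1\le i\le k}\{\mathcal Q(F-A_i)+w_i\}$ with $\mathcal Q$ positive definite. For $d\le1/2$ and suitable $p$ and $r=O(|\log d|)$, the algorithm needs $O(d^{-(nm+4+\delta)})$ operations, and $0\le f_{d,r}-f^{rc}\le Cd^2$ in $\overline B_{r_0}$. The constants depend on $f$, $r_0$ and $\delta$.*

*(ii) Let $f$ be as in Theorem B (ii), and suppose that $|f|_{Lip(B_r)}$ grows at most polynomially in $r$. Then $f^{rc}$ can be approximated in $\overline B_{r_0}$ within any tolerance $\epsilon\in(0,1)$ by a number of operations that is polynomial in $1/\epsilon$.*

**Remark 2.1.** The results are asymptotic. Data and output live on the grid of mesh size $d$, whereas the auxiliary splines have the slightly smaller mesh size $h\sim d^{p/(p-3)}$. Step (e) relies on quantifier elimination in a fixed number of variables, so the constant in the operation count is very large. We make no claim about practical efficiency. Unlike the scheme of [4], the algorithm needs $M$ and $s$ as input and does not produce laminates.

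## 3. Preliminaries

A rank-1 convex function $u:\mathbb R^{n\times m}\to\mathbb R$ is convex in each entry and therefore locally Lipschitz [11]. Averages of translates of $u$ are again rank-1 convex.

The following gluing argument is classical. Compare [12], [20, Remark 2.1], and, for quasiconvex functions, [9].

**Lemma 3.1.** *Let $K$ be compact and convex. Let $k:\mathbb R^{n\times m}\to\mathbb R$ and $v:K\to\mathbb R$ be rank-1 convex with $v\le k$ on $\partial K$. Then the function equal to $\max\{v,k\}$ in $K$ and to $k$ elsewhere is rank-1 convex. In particular, if $\phi$ is bounded below and $\phi^{rc}=\phi$ on $\partial K$, then every rank-1 convex function on $K$ below $\phi$ lies below $\phi^{rc}$.*

*Proof.* On a rank-1 line, the convex function $k$ is replaced on a compact interval by a larger convex function with the same end values. The replacement lies between $k$ and its chord, so it is continuous at the end points. Its right derivative at the left end point is at least that of $k$, and its left derivative at the right end point is at most that of $k$. Hence the glued function is convex on the line. For the last assertion take $k=\phi^{rc}$. The glued function then lies below $\phi$, and so below $\phi^{rc}$. $\square$

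Let $\chi_\eta:=\eta^{-N}\mathbf 1_{B_{\eta/2}}$, let $\chi_\eta^{*k}$ be its $k$-fold convolution, and set $\beta_{\eta,k}:=\eta^N\chi_\eta^{*k}$. For even $k\ge2$, this function is nonnegative, of class $C^{k-2}$, and supported in $\overline B_{k\eta/2}$. On each cell of $\eta\mathbb Z^{n\times m}$ it is a polynomial of partial degree less than $k$. Moreover,

$$
\sum_{A\in\eta\mathbb Z^{n\times m}}\beta_{\eta,k}(F-A)=1,\qquad \sum_{A\in\eta\mathbb Z^{n\times m}}\beta_{\eta,k}(F-A)\,A=F .
\tag{3.1}
$$

The translates of $\beta_{\eta,2}$ form the nodal basis, so the function in (2.4) is $g=\chi_\eta^{*p}*\mathcal I_\eta v$. Jensen's inequality, applied to one entry at a time, shows that

$$
u\le\mathcal I_\eta u\quad\text{and}\quad u\le\chi_\eta^{*p}*u\qquad\text{for rank-1 convex }u .
\tag{3.2}
$$

For continuous $\psi$, a partial derivative of $\chi_\eta*\psi$ is an averaged difference quotient of $\psi$. Hence $\chi_\eta^{*p}*\psi\in C^p$, and

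$$
\|\partial^\alpha(\chi_\eta^{*p}*\psi)\|_{L^\infty}\le(2/\eta)^{|\alpha|}\|\psi\|_{L^\infty}\qquad\text{for }|\alpha|\le p .
\tag{3.3}
$$

We use two published results. The first is the quasi-interpolation formula of de Boor and Fix [7], in tensor product form for uniform knots. There are numbers $\sigma_\alpha$, depending only on $N$ and $p$, such that the operator

$$\mathcal L_h:=1+\sum_{0<|\alpha|<p}\sigma_\alpha h^{|\alpha|}\partial^\alpha$$

satisfies

$$
\sum_{A\in h\mathbb Z^{n\times m}}(\mathcal L_hT)(A)\,\varphi_A=T\qquad\text{for all polynomials }T\text{ of total degree less than }p.
\tag{3.4}
$$

The second is the Tarski–Seidenberg theorem [5]: every first order formula over the reals is equivalent to a Boolean combination of polynomial inequalities in its free variables. Fix a number of variables and a degree, and apply the theorem to the statement that a polynomial takes a negative value on a box. The free variables are the coefficients of the polynomial and the end points of the box. It follows that this statement can be decided by a bounded number of arithmetic operations and comparisons.

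## 4. Proof of Theorem A

We may assume $r=M=1$. In this section $C$ denotes constants that depend only on $n,m,p$. Until the final operation count they do not depend on $h_0$, which is decreased finitely many times in terms of $n,m,p$. The function that the algorithm approximates is

$$u:=\hat f^{\,rc}.$$

**Lemma 4.1.** *(i) We have $u\ge-3$ and $0\le\hat f-u\le4$ everywhere, and $u=\hat f$ outside $B_3$.*

*(ii) We have $f^{rc}\le u\le f^{rc}_1$ in $\overline B_1$.*

*(iii) Let $0<t\le1$, and let $\nu$ be a finitely supported probability measure on $\{|G|\le t\}$ with mean zero. Then, for all $F$,*

$$
\int\hat f(F+G)\,d\nu(G)\le\hat f(F)+4t^s,\qquad\int u(F+G)\,d\nu(G)\le u(F)+4t^s .
$$

*Proof.* (i) Let $k:=4\varrho-3$ where $\varrho\le2$, and $k:=1+\varrho^2$ elsewhere. As a nondecreasing convex function of the convex function $\varrho$, it is convex. We have

$$k=1+\varrho^2-\max\{2-\varrho,0\}^2,$$

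and where $\varrho\le1$ we also have $f+3\varrho^2\ge3\varrho^2-1\ge4\varrho-3$. Therefore

$$-3\le k\le u\le\hat f\le1+\varrho^2\le k+4 .$$

Outside $B_3$ we have $\varrho\ge2$, so that $k=u=\hat f$ there.

(ii) The upper bound holds because $\hat f=f$ in $\overline B_1$. In $K:=\{\varrho\le1\}$ we have $f\le1$, and hence $f^{rc}\le f\le\hat f$. On $\partial K$ we have $f^{rc}\le1=k$. Gluing $f^{rc}$ and $k$ by Lemma 3.1 gives a rank-1 convex function below $\hat f$. Thus $f^{rc}\le u$ in $K$.

(iii) If $F'$ is the point of $\overline B_1$ nearest to $F$, then

$$\varrho^2(F+G)\le|F+G-F'|^2=\varrho^2(F)+2(F-F'):G+|G|^2 .$$

We claim that for each $F$ there is $P$ with

$$\hat f(F+G)\le\hat f(F)+P:G+4|G|^s\qquad\text{for all }|G|\le1 .$$

If $\hat f(F)=1+\varrho^2(F)$, this follows from $\hat f\le1+\varrho^2$. Otherwise $F\in\overline B_2$ and $\hat f(F)=f(F)+3\varrho^2(F)$. Since $f\ge-1$ in $\overline B_3$, the inequality $\hat f\le f+3\varrho^2$ holds in all of $\overline B_3$, and the claim follows from (2.1).

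Integrating the claim gives the first inequality. Consequently, the rank-1 convex function $F\mapsto\int u(F+G)\,d\nu(G)-4t^s$ lies below $\hat f$, and hence below $u$. $\square$

We now fix one mesh size $\eta$ and suppose that, on entering Step (b),

$$
u\le v\le\min\{\hat f,\ u+76N\varepsilon\}\qquad\text{on }\eta\mathbb Z^{n\times m}.
\tag{4.1}
$$

This will be verified by induction at the end of the section. By (3.1), Lemma 4.1 (iii) applies with $t=\kappa\eta$ to the weights defining $\mathcal I_\eta$ and $g$. Together with (3.2) and (4.1), this gives

$$
0\le\mathcal I_\eta v-u\le80N\varepsilon,\qquad g\le\hat f+4\varepsilon\qquad\text{in }\mathbb R^{n\times m}.
\tag{4.2}
$$

The next lemma provides a comparison vector $c^*$. It is used only in the analysis.

**Lemma 4.2.** *Suppose that (4.1) holds and $h_0$ is sufficiently small. Then there is $c^*\in(0,1]^{\mathcal N}$ such that*

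*(i) $\log(1/c_A^*)\le C\ell$ for all $A\in\mathcal N$, and $c^*_A\le2c^*_{A'}$ whenever $A,A'\in\mathcal N(Q)$ for some $Q\in\mathcal T_h$;*

*(ii) $U_{c^*}\ge u-\tau\log4$ in $\overline B_3$;*

*(iii) $\partial_\xi^2U_{c^*}\ge-\varepsilon$ in $\overline B_3$ for all $\xi\in\mathcal R$.*

*Proof.* Put $\theta:=h\ell/\eta$. Since $\eta\ge h^{1-3/p}$, we have

$$
\theta\le h^{3/p}\ell,\qquad h^{-2}\theta^p\le h\ell^p ,
\tag{4.3}
$$

and both bounds tend to zero with $h$.

The function $\bar u:=\chi_\eta^{*p}*u$ is rank-1 convex and of class $C^p$, and $\bar u\ge u$. We have $g-\bar u=\chi_\eta^{*p}*(\mathcal I_\eta v-u)$. Hence (4.2) and (3.3) yield

$$
0\le\frac{g-\bar u}{\tau}\le80N\ell,\qquad\Big|\partial^\alpha\frac{g-\bar u}\tau\Big|\le C\ell\eta^{-|\alpha|}\quad\text{for }|\alpha|\le p .
$$

Define

$$w:=\tfrac12\exp\big((\bar u-g)/\tau\big),\qquad c^*_A:=(\mathcal L_hw)(A).$$

Then $\frac12\exp(-80N\ell)\le w\le\frac12$. Since $\ell\ge1$, the chain rule gives

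$$
h^{|\alpha|}|\partial^\alpha w|\le C\theta^{|\alpha|}w\quad\text{for }|\alpha|\le p,\qquad w(G)\le e^{C\theta}w(F)\quad\text{for }|F-G|_\infty\le ph .
\tag{4.4}
$$

In particular $|c_A^*-w(A)|\le C\theta w(A)$. For small $h_0$, this and (4.4) imply $0<c_A^*\le1$ and (i).

Let $F\in Q\in\mathcal T_h$, and let $T$ be the Taylor polynomial of $w$ at $F$ of degree $p-1$. By Taylor's theorem and (4.4),

$$h^{|\alpha|}|\partial^\alpha(w-T)(A)|\le C\theta^pw(F)\qquad\text{for }A\in\mathcal N(Q),\ |\alpha|<p .$$

By (3.4),

$$W_{c^*}-T=\sum_{A\in\mathcal N(Q)}\big(\mathcal L_h(w-T)\big)(A)\,\varphi_A\qquad\text{in }Q .$$

We have $|\partial^\alpha\varphi_A|\le Ch^{-|\alpha|}$, and $T$ agrees with $w$ at $F$ up to second order. Therefore

$$|\partial^\alpha(W_{c^*}-w)(F)|\le Ch^{-|\alpha|}\theta^pw(F)\qquad\text{for }|\alpha|\le2 .$$

By (4.4) and the quotient rule, $R:=W_{c^*}/w-1$ satisfies $|\partial^\alpha R|\le Ch^{-|\alpha|}\theta^p$ in $\overline B_3$ for $|\alpha|\le2$. For small $h_0$ we conclude from (4.3) that

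$$|R|\le\tfrac12,\qquad|\partial_\xi^2\log(1+R)|\le Ch^{-2}\theta^p\le1\quad\text{for }\xi\in\mathcal R .$$

Finally,

$$U_{c^*}=\bar u-\tau\log2+\tau\log(1+R).$$

Since $\bar u\ge u$, $\partial_\xi^2\bar u\ge0$ and $\tau\le\varepsilon$, assertions (ii) and (iii) follow. $\square$

Call a positive vector $c$ *balanced on $Q$* if $c_A\le3c_{A'}$ for all $A,A'\in\mathcal N(Q)$. The $\varphi_A$ form a partition of unity, so in this case we have, in $Q$,

$$
c_A\le3W_c\quad\text{for }A\in\mathcal N(Q),\qquad|\partial^\alpha\log W_c|\le Ch^{-|\alpha|}\quad\text{for }1\le|\alpha|\le3 .
\tag{4.5}
$$

Here derivatives are those of the restriction to $Q$. The vector $c^*$ is balanced on every cube. The current vector $c$ is balanced on $Q$ whenever Step (e) is reached.

**Lemma 4.3.** *Suppose that (4.1) holds and $c$ is balanced on $Q$. With at most $C\ell$ operations one can either verify (2.5) or find $F\in Q$ and $\xi\in\mathcal R$ satisfying (2.6).*

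*Proof.* For $\xi=a\otimes b$, the inequality $\partial_\xi^2U_c(F)<-3\varepsilon$ is equivalent to

$$
\Big((\partial_\xi^2g+3\varepsilon)W_c^2+\tau\big(W_c\,\partial_\xi^2W_c-(\partial_\xi W_c)^2\big)\Big)(F)<0 .
$$

Since $\eta/h$ is an integer, both $g$ and $W_c$ are polynomials in $Q$. The left-hand side is therefore a polynomial of bounded degree in $(F,a,b)$ on the box $Q\times[-1,1]^{n+m}$, and its coefficients can be computed with $C$ operations. By Section 3, $C$ operations decide whether it takes a negative value on a given sub-box.

If it takes no negative value on the whole box, then (2.5) holds. Otherwise we bisect the box in all directions and select a part on which it takes a negative value. We repeat this until the midpoint of the selected box satisfies (2.6).

By (4.1) and Lemma 4.1 (i), $|v|\le C$ at the nodes in $\overline B_4$. Hence $|\partial^\alpha g|\le C\eta^{-|\alpha|}$ in $Q$ for $|\alpha|\le3$. Together with (4.5) and $\tau\le1$, this shows that the map $(F,a,b)\mapsto\partial^2_{a\otimes b}U_c(F)$ has Lipschitz constant at most $Ch^{-3}$ on the box. As $\varepsilon\ge h^2$, the search ends at the latest when the diameter is below $h^5/C$. This takes at most $C\ell$ bisections. $\square$

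We measure progress by the Bregman distance of the Burg entropy,

$$
\Phi(c):=\sum_{A\in\mathcal N}\Big(\frac{c^*_A}{c_A}-\log\frac{c_A^*}{c_A}-1\Big).
$$

Every summand is nonnegative.

**Proposition 4.1.** *Under the assumptions of Lemma 4.2, each execution of Step (f) keeps $c$ in $(0,1]^{\mathcal N}$ and decreases $\Phi(c)$ by at least $\ell^2h^4/C$.*

*Proof.* We first show that

$$
\lambda\cdot c^*\ge0\qquad\text{and}\qquad\omega=\frac{-\lambda\cdot c}{\sum_A|\lambda_A|c_A}\ge\frac{\ell h^2}{C}.
\tag{4.6}
$$

Suppose that $\lambda$ comes from Step (d). Then $\lambda\cdot c^*=2c^*_{A'}-c^*_A\ge0$ by Lemma 4.2 (i), and

$$\omega=\frac{c_A-2c_{A'}}{c_A+2c_{A'}}\ge\frac15 .$$

Since $\ell h^2\le C$, this proves (4.6).

Suppose that $\lambda$ comes from Step (e). For every positive vector $c'$ we have $\partial_\xi^2W_{c'}/W_{c'}=\partial_\xi^2\log W_{c'}+(\partial_\xi\log W_{c'})^2$, and therefore

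$$
\lambda\cdot c'=W_{c'}(F)\left[\frac{\partial_\xi^2U_{c'}(F)+\varepsilon}{\tau}+\big(\partial_\xi\log W_{c'}(F)-t\big)^2\right].
$$

For $c'=c^*$ this is nonnegative by Lemma 4.2 (iii). For $c'=c$ the square vanishes, and (2.6) gives

$$\lambda\cdot c\le-\ell\,W_c(F).$$

The inequalities $\partial_\xi^2U_{c^*}(F)+\varepsilon\ge0\ge\partial_\xi^2U_c(F)+\varepsilon$ also imply

$$-\partial_\xi^2\log W_{c^*}(F)\le y\le-\partial_\xi^2\log W_c(F).$$

Both vectors are balanced on $Q$, so (4.5) gives $|y|\le Ch^{-2}$ and $|t|\le Ch^{-1}$. Hence $|\lambda_A|\le Ch^{-2}$ and

$$\sum_A|\lambda_A|c_A\le Ch^{-2}W_c(F).$$

This proves (4.6) in the second case.

Since $\sum_A|\mu_A|=1$, we have $0<\omega\le1$ and $|\omega\mu_A/2|\le1/2$. The vector with entries $\tilde c_A:=c_A/(1-\omega\mu_A/2)$ is therefore positive. Using (4.6) and the inequality $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we obtain

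$$
\begin{aligned}
\Phi(\tilde c)-\Phi(c)&=-\frac\omega2\,\frac{\lambda\cdot c^*}{\sum_A|\lambda_A|c_A}-\sum_A\log\Big(1-\frac{\omega\mu_A}2\Big)\\
&\le\frac\omega2\sum_A\mu_A+\frac{\omega^2}4\sum_A\mu_A^2\le-\frac{\omega^2}4 .
\end{aligned}
$$

The summand of $\Phi$ with index $A$ is increasing in $c_A$ on $[c_A^*,\infty)$, and $c^*_A\le1$. Thus replacing $\tilde c_A$ by $\min\{1,\tilde c_A\}$ does not increase $\Phi$. $\square$

**Proposition 4.2.** *Suppose that (4.1) holds and $h_0$ is sufficiently small. Then the algorithm passes from Step (b) to Step (g) in at most $Ch^{-N-4}$ operations. Every iterate $c$ satisfies*

$$u\le U_c+\varepsilon\qquad\text{in }\overline B_3,\tag{4.7}$$

*and the last iterate satisfies*

$$U_c+\varepsilon\le u+19N\varepsilon\qquad\text{in }\overline B_3.\tag{4.8}$$

*Proof.* The set $\mathcal N$ has at most $Ch^{-N}$ elements. By Lemma 4.2, the initial value $\Phi_0$ of $\Phi$ satisfies

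$$\Phi_0\le\sum_{A\in\mathcal N}\log(1/c_A^*)\le C\ell h^{-N}.$$

By Proposition 4.1, Step (f) is executed at most $Ch^{-N-4}/\ell$ times. Each execution adds at most $C$ cubes to $\mathcal M$, which initially contains at most $Ch^{-N}$ cubes. By Lemma 4.3, the treatment of one cube costs at most $C\ell$ operations. This proves the operation count.

Every iterate satisfies $\Phi(c)\le\Phi_0$. For $x:=c^*_A/c_A$ we thus have

$$x/2-1\le x-\log x-1\le\Phi_0 .$$

Hence $c_A\ge c_A^*/(2\Phi_0+2)$ for all $A$. Since the $\varphi_A$ are nonnegative, Lemma 4.2 (ii) gives

$$U_c\ge U_{c^*}-\tau\log(2\Phi_0+2)\ge u-\tau\log(8\Phi_0+8).$$

For small $h_0$ we have $8\Phi_0+8\le h^{-N-1}=e^\ell$. As $\tau\ell=\varepsilon$, this proves (4.7).

When Step (g) is reached, every cube has passed the test (2.5) since the last change of its coefficients. The $C^2$ function

$$V(F):=U_c(F)+\tfrac32\varepsilon\,(|F|^2-9N)-4\varepsilon$$

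therefore satisfies $\partial^2_{a\otimes b}V\ge0$ in $\overline B_3$ for all unit vectors $a,b$. Thus $V$ is rank-1 convex in $\overline B_3$.

Since all $c_A\le1$, we have $U_c\le g\le\hat f+4\varepsilon$ by (4.2). Moreover, $|F|^2\le9N$ in $\overline B_3$, so $V\le\hat f$ there. Because $u=\hat f$ on $\partial B_3$, Lemma 3.1 gives $V\le u$. It follows that

$$U_c+\varepsilon\le u+\big(\tfrac{27}2N+5\big)\varepsilon\le u+19N\varepsilon .\qquad\square$$

*Proof of Theorem A.* For the first mesh size we have $\kappa\eta>1/2$, and hence $\varepsilon>1/4$. Lemma 4.1 (i) gives $u\le v=\hat f\le u+16\varepsilon$, so (4.1) holds.

Suppose that (4.1) holds for some $\eta>d$. By Proposition 4.2, and since $u=\hat f$ outside $B_3$, the function $v$ defined in Step (g) satisfies

$$u\le v\le\min\{\hat f,\ u+19N\varepsilon\}.$$

The next value of $\varepsilon$ is $2^{-s}\varepsilon\ge\varepsilon/4$. Hence (4.1) holds for $\eta/2$.

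For $\eta=d$, Proposition 4.2 shows that $u\le f_{d,r}\le u+19N\varepsilon$ at the nodes in $\overline B_1$. By (3.2) and Lemma 4.1 (iii),

$$
u\le\mathcal I_du\le f_{d,r}\le\mathcal I_du+19N\varepsilon\le u+23N(\kappa d)^s\qquad\text{in }\overline B_1 .
\tag{4.9}
$$

Lemma 4.1 (ii) now yields (2.7). If $f^{rc}=f$ outside $B_1$, then Lemma 3.1 with $K=\overline B_1$ gives $f_1^{rc}=f^{rc}$, and (2.8) follows.

The lattices $\eta\mathbb Z^{n\times m}$ are nested, so by (2.2) only values of $f$ in $\mathcal N_{d,2}$ are used. Step (g) costs at most $C\eta^{-N}$ operations. With $h_0$ now fixed, we have $h\ge\frac12h_0\eta^{p/(p-3)}$. Summing over the dyadic values of $\eta$ bounds the total effort by

$$Cd^{-(N+4)p/(p-3)}\le Cd^{-(N+4+\delta)} .\qquad\square$$

**Remark 4.1.** If $s>1$ and $f^{rc}=f$ outside $B_r$, then the stresses converge as well:

$$\|Df_{d,r}-Df^{rc}\|_{L^\infty(B_r)}\le CMr^{-s}d^{s-1}.$$

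To see this, let $r=M=1$, so that $u=f^{rc}$ in $\overline B_1$. Let $F$ be a point of differentiability of $u$ in the interior of a cell, and let $E$ be a coordinate matrix. The derivative $\partial_Ef_{d,r}(F)$ is the difference quotient of $f_{d,r}$ across the cell along the line $F+\mathbb RE$. By (4.9), it differs by at most $Cd^{s-1}$ from the same quotient of $u$. By convexity, this quotient and $\partial_Eu(F)$ both lie between the backward and forward difference quotients of $u$ at $F$ with step $d$. These two differ by at most $8d^{s-1}$, by Lemma 4.1 (iii).

## 5. Proof of Theorem B

In both parts we glue $v:=f_r^{rc}$ to convex functions along spheres of different radii. A single glued function need not lie below $f$, but a suitably weighted average does. The arguments are dual forms of the John–Nirenberg and hole-filling iterations. Since $f-f^{rc}$ is bounded in $\overline B_{r_0}$, it suffices to consider large $r$. Constants may now depend on $f$ and $r_0$.

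*Proof of Theorem B (i).* Write $\mathcal Q(F)=\|F\|^2=\langle F,F\rangle$. After replacing $f$ by $\Lambda^{-2}f(\Lambda\,\cdot)$ for a large $\Lambda$, we may assume that $f-\mathcal Q$ has Lipschitz constant at most $1$ with respect to $\|\cdot\|$. Then, with $\sigma:=\|F-G\|$,

$$
-\sigma-\sigma^2\le f(G)+2\langle G,F-G\rangle-f(F)\le\sigma-\sigma^2 .
\tag{5.1}
$$

Let $J$ be the largest integer with $\{\|F\|\le3J\}\subseteq\overline B_r$. For $j=0,\dots,J$ define the convex function

$$k_j(F):=\max_{\|G\|=3j}\big\{f(G)+2\langle G,F-G\rangle\big\}.$$

On the sphere $\|F\|=3j$ we have $k_j\ge f\ge v$. By Lemma 3.1, the function $v_j$ equal to $\max\{v,k_j\}$ for $\|F\|\le3j$ and to $k_j$ elsewhere is rank-1 convex. For $\|G\|=3j$ we have $\sigma\ge\big|\|F\|-3j\big|$, so (5.1) gives

$$
v_j(F)-f(F)\le\begin{cases}1/4&\text{for all }F,\\0&\text{if }\big|\|F\|-3j\big|\ge1,\\-2&\text{if }\|F\|\ge3j+2 .\end{cases}
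$$

Put

$$\theta_j:=\frac{8^j}{\sum_{i=0}^J8^i},\qquad V:=\sum_{j=0}^J\theta_jv_j-\frac{\theta_0}4 .$$

For a given $F$, at most one index $j$ satisfies $\big|\|F\|-3j\big|<1$, and its contribution to $V(F)-f(F)$ is at most $\theta_j/4$. If $j=0$, this is compensated by the constant in $V$. If $j\ge1$, then $\|F\|\ge3(j-1)+2$, and the index $j-1$ contributes at most $-2\theta_{j-1}=-\theta_j/4$. Hence $V\le f$. Since $V$ is rank-1 convex, $V\le f^{rc}$.

Let $F\in\overline B_{r_0}$. If $3j\ge\|F\|$, then $v_j(F)\ge v(F)$. The remaining indices satisfy $j\le C$, and for them (5.1) gives $v_j(F)\ge f(F)-C\ge v(F)-C$. Therefore

$$f^{rc}(F)\ge V(F)\ge v(F)-C8^{-J}.$$

Since $J\ge r/C-1$, the assertion follows. $\square$

*Proof of Theorem B (ii).* We dilate the variable, add a constant to $f$, and multiply $f$ by a positive number. In this way we may assume that $\overline B_{r_0}\subseteq\{|F|\le1\}$ and that, for some $\Lambda\ge1$,

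$$|F|^q\le f(F)\le\Lambda(1+|F|)^q\qquad\text{for all }F.$$

Let $T:=r/2>1$. For $1\le t\le T$, the convex function $k_t(F):=3^q\Lambda t^{q-1}(|F|-t)$ satisfies $k_t\ge f\ge v$ on the sphere $|F|=2t$. By Lemma 3.1, the function $v_t$ equal to $\max\{v,k_t\}$ for $|F|\le2t$ and to $k_t$ elsewhere is rank-1 convex. Since $f\ge0$,

$$
v_t(F)\le f(F)\,\mathbf 1_{\{t\ge|F|/2\}}+3^q\Lambda t^{q-1}|F|\,\mathbf 1_{\{t<|F|\}} .
\tag{5.2}
$$

Set $\gamma:=(q-1)/(2\cdot3^q\Lambda)\le1$, and consider the rank-1 convex function

$$V:=\gamma T^{-\gamma}\int_1^Tt^{\gamma-1}v_t\,dt .$$

Fix $F$ and let $z:=\min\{|F|/2,T\}$. The first term in (5.2) contributes at most $(1-(z/T)^\gamma)f(F)$ to $V(F)$. Where the second term is nonzero we have $t\le2z$, and hence $t^\gamma\le2z^\gamma$. Its contribution is thus at most

$$
2\gamma\,3^q\Lambda\,(z/T)^\gamma|F|\int_0^{|F|}t^{q-2}\,dt=(z/T)^\gamma|F|^q\le(z/T)^\gamma f(F).
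$$

This shows $V\le f$, and so $V\le f^{rc}$. For $|F|\le1$ we have $v_t(F)\ge v(F)$ for all $t$, and therefore

$$f^{rc}(F)\ge(1-T^{-\gamma})v(F)\ge v(F)-2^q\Lambda T^{-\gamma}.\qquad\square$$

*Proof of Corollary 2.1.* (i) The function $f-\mathcal Q$ is a minimum of finitely many affine functions, so it is concave and globally Lipschitz. Thus Theorem B (i) applies. For $r\ge1$, condition (2.1) holds with $s=2$ and $M=Cr^2$. Let

$$r_1:=\max\{r_0,\ \kappa,\ 2|\log d|/\gamma\},$$

and choose $r=2^jd$ in $[r_1,2r_1)$. By (2.7),

$$0\le f_{d,r}-f^{rc}\le Ce^{-\gamma r}+Cd^2\le Cd^2\qquad\text{in }\overline B_{r_0}.$$

If $p$ is chosen for $\delta/2$ instead of $\delta$, the logarithmic factors in the operation count are absorbed.

(ii) Choose $r$ of order $\epsilon^{-1/\gamma}$ so that $f_r^{rc}-f^{rc}\le\epsilon/2$ in $\overline B_{r_0}$. Condition (2.1) holds with $s=1$ and some $M\ge1$ that is polynomially bounded in $r$. Apply Theorem A with $d/r$ of order $\epsilon/M$. $\square$

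## 6. Optimality and examples

Algorithm $(A_{d,r})$ uses $k=O((r/d)^N)$ values of $f$, so the error in (2.8) is $O(Mk^{-s/N})$. The standard argument with a hidden bump shows that this order cannot be improved. We do not claim that the operation count is optimal.

**Proposition 6.1.** *Let $0<s\le2$ and $r=M=1$. Consider a deterministic method that approximates $f^{rc}$ from at most $k\ge1$ values of $f$, possibly chosen adaptively. There is a function $f$ satisfying (2.1) and $f^{rc}=f$ outside $B_1$ for which the maximum error in $B_1$ is at least $k^{-s/N}/C$, where $C=C(n,m,s)$.*

*Proof.* Run the method on $f_0(F):=|F|^2/(18N)$. Let $j:=\lfloor k^{1/N}\rfloor+1$ and divide $B_{1/2}$ into $j^N>k$ congruent open cubes. One of them, with center $F_0$, contains no evaluation point. Fix $\psi\in C_c^\infty(B_{1/2})$ with $0\le\psi\le1$ and $\psi(0)=1$, and set

$$f_1(F):=f_0(F)-\sigma j^{-s}\psi\big(j(F-F_0)\big).$$

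The function $f_0$ satisfies (2.1) with $M=1/2$. By scaling, the $C^{0,s}$ seminorm of the perturbation for $s\le1$, and its $C^{1,s-1}$ seminorm for $s>1$, are at most $C\sigma$. Hence $f_1$ satisfies (2.1) with $M=1$ for a small $\sigma>0$ that is independent of $j$.

For $F\notin B_1$, the tangent plane of $f_0$ at $F$ lies below $f_0-1/(72N)$ in $B_{1/2}$. If $\sigma\le1/(72N)$, it therefore lies below $f_1$ everywhere, and so $f_1^{rc}(F)=f_1(F)$. Both $f_0$ and $f_1$ are thus admissible.

The method returns the same output for both functions, whereas

$$f_0^{rc}(F_0)-f_1^{rc}(F_0)\ge f_0(F_0)-f_1(F_0)=\sigma j^{-s}.$$

One of the two errors is at least $\sigma j^{-s}/2$, and $j\le2k^{1/N}$. $\square$

We close with the test problems of [4] and a density that requires laminates of infinite order. In all examples $n=m=2$, so the effort is $O(d^{-8-\delta})$.

**Example 6.1** [4, Examples 5.1 and 5.3]. The smooth density $f(F)=(|F|^2-1)^2$ coincides with $f^{rc}$ outside $B_1$. Theorem A gives an error $O(d^2)$, and Remark 4.1 gives an error $O(d)$ for the stresses.

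The Kohn–Strang density, equal to $2\sqrt2|F|$ for $|F|\le\sqrt2-1$ and to $1+|F|^2$ otherwise, is locally Lipschitz and also coincides with its envelope outside $B_1$. Here the error is $O(d)$.

**Example 6.2** [4, Example 5.2]. For the two-well energy $f(F)=\frac12\min\{|F-A_1|^2,|F-A_2|^2\}$ considered in [4], the condition that $f^{rc}=f$ outside a bounded set fails. Corollary 2.1 (i) gives an error $O(d^2)$ on every bounded set.

**Example 6.3.** Let $f(F)=\operatorname{dist}^2(F,K)$, where

$$K=\{\pm\operatorname{diag}(1,3),\ \pm\operatorname{diag}(-3,1)\}$$

is Tartar's configuration. The set $K$ has no rank-1 connections, and by the quadratic growth of $f$, each $f^{(L)}$ vanishes only on $K$. However, $f^{rc}(0)=0$, see [19]. Thus $f^{(L)}\ne f^{rc}$ for every $L$, and [4, Theorem A] gives no error estimate. Corollary 2.1 (i) again gives an error $O(d^2)$ on every bounded set.

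## References

[1] J.M. Ball and R.D. James, Fine phase mixtures as minimizers of energy. *Arch. Rational Mech. Anal.* **100** (1987) 13–52.

[2] J.M. Ball, B. Kirchheim and J. Kristensen, Regularity of quasiconvex envelopes. *Calc. Var. Partial Differential Equations* **11** (2000) 333–359.

[3] D. Balzani, M. Köhler, T. Neumeier, M.A. Peter and D. Peterseim, Multidimensional rank-one convexification of incremental damage models at finite strains. arXiv:2211.14318.

[4] S. Bartels, Linear convergence in the approximation of rank-one convex envelopes. *ESAIM: M2AN* **38** (2004) 811–820.

[5] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer (2006).

[6] H.H. Bauschke and J.M. Borwein, Legendre functions and the method of random Bregman projections. *J. Convex Anal.* **4** (1997) 27–67.

[7] C. de Boor and G.J. Fix, Spline approximation by quasiinterpolants. *J. Approx. Theory* **8** (1973) 19–45.

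[8] L.M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comput. Math. Math. Phys.* **7** (1967) 200–217.

[9] J. Campos Cordero, P. Kalayanamit and J. Kristensen, Growth conditions and quasiconvexity. arXiv:2612.48246.

[10] S. Chubanov, A polynomial projection algorithm for linear feasibility problems. *Math. Program.* **153** (2015) 687–713.

[11] B. Dacorogna, *Direct Methods in the Calculus of Variations*, 2nd ed. Springer (2008).

[12] G. Dolzmann, Numerical computation of rank-one convex envelopes. *SIAM J. Numer. Anal.* **36** (1999) 1621–1635.

[13] G. Dolzmann and N.J. Walkington, Estimates for numerical approximations of rank one convex envelopes. *Numer. Math.* **85** (2000) 647–663.

[14] D.P. de Farias and B. Van Roy, The linear programming approach to approximate dynamic programming. *Oper. Res.* **51** (2003) 850–865.

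[15] F. Gammer, Sum-of-squares rank-one convexity: a semidefinite approach to Morrey's problem. arXiv:2611.35338.

[16] M. Köhler, T. Neumeier, M.A. Peter, D. Peterseim and D. Balzani, Hierarchical rank-one sequence convexification for the relaxation of variational problems with microstructures. arXiv:2405.16866.

[17] R.V. Kohn and G. Strang, Optimal design and relaxation of variational problems I–III. *Comm. Pure Appl. Math.* **39** (1986) 113–137, 139–182, 353–377.

[18] N.V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* **117** (2000) 1–16.

[19] S. Müller, Variational models for microstructure and phase transitions. *Lecture Notes in Math.* **1713**, Springer (1999) 85–210.

[20] A.M. Oberman and Y. Ruan, A partial differential equation for the rank one convex envelope. *Arch. Ration. Mech. Anal.* **224** (2017) 955–984; arXiv:1605.03155.
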